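\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Var}{\operatorname{Var}}

\title{Cumulant Rigidity: Which Continuous Finite-Window Features Admit Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent component analysis (ICA) is often applied to features, such as power, amplitude or entropy, that are computed from each channel after the sources have been mixed. We classify the features for which an ICA model holds for all mixing matrices and all source laws. We work in the long-epoch limit, where a feature is a continuous functional of the law of a finite window of a stationary signal, and window laws range over all smooth, positive, rapidly decaying densities. If the feature vector is an arbitrary function of one continuous scalar state per source, we prove that the feature is a function of a single linear combination of cumulants of one order. The mixing is then necessarily post-nonlinear. Among nonconstant, positive, homogeneous features, only powers of band power (the variance of a linearly filtered signal) qualify, and one Box--Cox exponent linearizes every channel. For any feature outside the cumulant class and at least three channels, there is a mixing matrix for which mutual information, profiled over all monotone transformations, is positive on an open dense set of source distributions. For features of the marginal law, or features analytic on line segments, finitely many states per source suffice exactly when the feature depends on finitely many cumulants. Otherwise one varying source can imitate any number of independent components.
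\end{abstract}
key words: Band power, Blind source separation, Box--Cox transformation, Cumulants, Post-nonlinear mixtures

\section{Introduction}\label{sec:intro}

Independent component analysis (ICA) recovers independent sources from their linear mixtures \citep{comon}. For electromagnetic recordings, physics supplies the linearity. Many analyses, however, first reduce each channel to a feature, such as band power \citep{pfurtscheller} or envelope amplitude \citep{brookes}, and applying ICA to derived features is an established practice in neuroimaging \citep{calhoun}. Superposition of fields says nothing directly about how such features combine.

\citet{jalili} address this difficulty with AdaptICA, which learns channelwise Box--Cox transformations \citep{boxcox} by minimizing a profiled mutual information. Their theory assumes that the features follow a linear ICA model on some scale. The identifiability theory of post-nonlinear mixtures starts from the same assumption \citep{taleb,achard}. This leaves a prior question open: for which features does such a scale exist? When no Box--Cox scale exists, one would also like to know whether splines, a fully nonlinear mixing model, or several latent variables per source can restore the model.

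One class of good features is classical, since cumulants add over independent sources. The closest converses that we know are due to \citet{mattner99,mattner04}. For laws on the line with all moments, under weighted total variation, he showed that continuous additive functionals are linear combinations of cumulants, and that every continuous homomorphism into a Hausdorff group factors through the cumulants. Related characterizations, all for additive statistics, are given by \citet{ruzsa}, \citet{mu}, \citet{fritz} and \citet{cerda}. Additivity cannot be assumed here. A nonlinear mixing rule need not be a group operation, permit cancellation, or be differentiable. Moreover, a learned transformation may change with the mixing matrix and with the distribution of the data.

We answer the question for continuous finite-window features of stationary signals in the long-epoch limit, when the model is required to hold for all mixing matrices and all smooth, positive, rapidly decaying window densities. If any mixing rule describes the feature with one continuous scalar state per source, then the feature is a function of one homogeneous combination of cumulants. The rule is then post-nonlinear, and its matrix is an entrywise power of the physical mixing matrix. If the feature is also nonconstant, positive and homogeneous under a change of units, it is a power of band power, so the Box--Cox form is a conclusion. For every feature outside the cumulant class, with at least three channels, there is an open set of configurations on which no monotone transformation yields independent components.

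We also treat any finite number of states per source, assuming a window of length one or analyticity on line segments. This gives a characterization of cumulants without additivity: a feature can be propagated through weighted independent sums by a finite-dimensional continuous summary only if it is a function of finitely many cumulants. The proofs use a topological obstruction to find two source laws that the feature cannot distinguish. Exchanging many faint copies of these laws then shows that the feature ignores the first cumulant in which they differ.

Section~\ref{sec:method} defines the model, and Section~\ref{sec:theory} states the four theorems. Section~\ref{sec:examples} applies them to common features, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the appendices.

\section{Methodology}\label{sec:method}

Fix a window length $m\ge1$. For a finite measure or integrable function $\mu$ on $\R^m$, write $\widehat\mu(\xi)=\int e^{i\xi\cdot x}\mu(dx)$. Call $\mu$ \emph{stationary} if $\widehat\mu(\xi,0)=\widehat\mu(0,\xi)$ for all $\xi\in\R^{m-1}$; for $m=1$ this is no restriction. The stationary probability laws are exactly the laws of $m$ consecutive values of a stationary sequence. Let $\cP$ be the set of stationary laws with a strictly positive Schwartz density, with the topology of Schwartz space. We identify laws with their densities, and write $a\cdot\mu$ for the law of $aX$ when $X\sim\mu$.

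A \emph{feature} is a continuous map $\Phi:\cP\to\R$. Continuity is a weak requirement because the topology is strong. It holds for every continuous function of finitely many expectations of measurable, polynomially bounded functions of the window. Under ergodicity, these are the long-epoch limits of pipelines that apply finite filters, then a nonlinearity, then a time average.

Consider $d$ independent sources recorded by $T$ channels through a matrix $\bA=(a_{ij})$ with no zero row. In a given epoch, source $j$ has window law $\theta_j\in\cP$. The feature vector $\bx\in\R^T$ of that epoch is
\begin{equation}\label{eq:model}
x_i=\Phi\big((a_{i1}\cdot\theta_1)*\cdots*(a_{id}\cdot\theta_d)\big),\qquad i=1,\ldots,T.
\end{equation}
The laws $\theta_j$ vary between epochs, independently across sources, with distributions $\pi=(\pi_1,\ldots,\pi_d)$.

A \emph{$q$-dimensional state} for $\Phi$ is a continuous map $\psi:\cP\to\R^q$ such that, for every $\bA$ of every size, there is a function $F_{\bA}$ with
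\begin{equation}\label{eq:state}
\bx=F_{\bA}\big(\psi(\theta_1),\ldots,\psi(\theta_d)\big)\qquad\text{for all }\theta_1,\ldots,\theta_d\in\cP.
\end{equation}
Nothing is assumed about $F_{\bA}$. For $q=1$, this is nonlinear ICA with one component for each physical source. For $q>1$, it is nonlinear independent subspace analysis.

We next measure how much of a source the feature can detect. A \emph{response} is a map $p\mapsto\Phi((a\cdot p)*y)$ with a gain $a>0$ and a background $y\in\cP$. A \emph{$q$-cube} is a continuous map $u\mapsto p_u$ from $[0,1]^q$ to $\cP$. It is \emph{resolved} if, whenever $u$ and $u'$ lie on opposite faces, some response takes different values at $p_u$ and $p_{u'}$. Define
\[
\dim\Phi=\sup\{q\ge1:\text{some $q$-cube is resolved}\},\qquad \sup\emptyset=0.
\]
A face of a resolved cube is resolved, so resolved $q$-cubes exist for all finite $q$ with $1\le q\le\dim\Phi$.

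For a law $\mu$ with all moments and joint cumulants $\kappa_\nu(\mu)$, let
\[
K_{\mu,k}(z)=\sum_{|\nu|=k}\kappa_\nu(\mu)\frac{z^\nu}{\nu!},\qquad K_\mu=\sum_{k\ge1}K_{\mu,k}.
\]
The formal series $K_\mu(i\xi)$ is the Taylor series of $\log\widehat\mu$ at zero. Call a real polynomial \emph{stationary} if $P(z,0)=P(0,z)$, and let $H_k$ be the space of stationary homogeneous polynomials of degree $k$. Then $K_{\mu,k}\in H_k$ for stationary $\mu$. A \emph{cumulant contrast of order $k\ge1$} is a nonzero linear functional $\ell$ on $H_k$. We write $\ell(\mu)=\ell(K_{\mu,k})$, so that
\begin{equation}\label{eq:additive}
\ell(\mu*\mu')=\ell(\mu)+\ell(\mu'),\qquad \ell(a\cdot\mu)=a^k\ell(\mu).
\end{equation}

Finally, for $d=T$ and invertible $\bA$, define the fully profiled criterion
\begin{equation}\label{eq:profile}
g_*(\bA,\pi)=\inf_{\mathbf h,\mathbf W}\mathrm{MI}\big(\mathbf W\mathbf h(\bx)\big).
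\end{equation}
Here $\mathbf W$ is invertible, $\mathbf h(\bx)=(h_1(x_1),\ldots,h_T(x_T))$, and each $h_i$ is strictly monotone on an interval containing $x_i$ almost surely. Mutual information is the Kullback--Leibler divergence of a joint law from the product of its marginals. Thus $g_*$ is a lower bound for the population objective of \citet{jalili} under every grouping and every Box--Cox parameter. Each $\pi_j$ carries the topology of weak convergence.

\section{Theoretical results}\label{sec:theory}

The first result determines when a feature has one latent component per source. Its proof is in Appendix~\ref{app:scalar}.

\begin{theorem}[Rigidity of feature-based ICA]\label{thm:main}
For every $m\ge1$ and every feature $\Phi$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Phi$ has a one-dimensional state;
\item[(b)] $\dim\Phi\le1$;
\item[(c)] $\Phi=f\circ\ell$ for a cumulant contrast $\ell$ and a continuous function $f$ on $\ell(\cP)$.
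\end{enumerate}
In that case, with $k$ the order of $\ell$ and $s_j=\ell(\theta_j)$,
\begin{equation}\label{eq:pnl}
x_i=f\Big(\sum_{j=1}^d a_{ij}^k\,s_j\Big),\qquad i=1,\ldots,T.
\end{equation}
\end{theorem}

The arbitrary mixing rule in \eqref{eq:state} therefore reduces to a post-nonlinear one, with the same nonlinearity in every channel and the entrywise power $\bA^{\circ k}$ as mixing matrix. Box--Cox methods need positive data, and many features respond to a change of units by a power law. These two properties leave a single family.

\begin{theorem}[Uniqueness of band power]\label{thm:power}
Let $\Phi$ be a nonconstant feature with $\Phi(a\cdot p)=a^\beta\Phi(p)$ for some $\beta\in\R$ and all $a>0$, $p\in\cP$. If $\beta=0$, then $\Phi$ has no one-dimensional state. If $\beta\ne0$ and $\Phi>0$, then $\Phi$ has a one-dimensional state if and only if
\[
\Phi(p)=\Big\{\Var_p\Big(\sum_{t=1}^m\alpha_tX_t\Big)\Big\}^{\beta/2}
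\]
for some filter $\alpha\in\R^m\setminus\{0\}$. The Box--Cox transformation with $\lambda=2/\beta$ in every channel then maps $\bx$ to $(\bA^{\circ2}\mathbf s-\mathbf 1)/\lambda$, where $s_j=\Var_{\theta_j}(\alpha\cdot X)$.
\end{theorem}

The proof is also in Appendix~\ref{app:scalar}. The linear filter, the squaring and the Box--Cox link are all conclusions. In particular, long-epoch band power needs no transformation. Within model \eqref{eq:model}, squaring alone cannot explain the unequal exponents that \citet{jalili} estimate for mu-band power. Short averaging windows and dependent source powers lie outside this model and remain possible explanations.

A state ties each latent component to a physical source and does not change with the experiment. A data-adaptive method asks for less: it may choose new transformations for each dataset and accept any independent components. The next result, proved in Appendix~\ref{app:failure}, shows that this freedom admits no further features.

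\begin{theorem}[Failure of all monotone transformations]\label{thm:failure}
Suppose that the feature $\Phi$ is not of the form in Theorem~\ref{thm:main}(c), and let $d=T\ge3$.
\begin{enumerate}
\item[(a)] There is an invertible $\bA_0$ such that $g_*(\bA_0,\pi)>0$ for all $\pi$ in an open dense set.
\item[(b)] For every $M<\infty$, there is a nonempty open set of pairs $(\bA,\pi)$ on which $g_*(\bA,\pi)\ge M$.
\end{enumerate}
\end{theorem}

The proof finds the obstruction in a finite contingency table of two channels, so it does not arise from singularity of the law of $\bx$.

It remains to allow several latent variables per source. Call $\Phi$ \emph{analytic on segments} if $t\mapsto\Phi((1-t)p+tp')$ is real-analytic on $(0,1)$ whenever $p,p'\in\cP$ have compactly supported Fourier transforms. Every real-analytic function of finitely many expectations has this property.

\begin{theorem}[Finite states and spurious components]\label{thm:finite}
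Let $\Phi$ be a feature.
\begin{enumerate}
\item[(a)] Assume that $m=1$ or that $\Phi$ is analytic on segments. The following are equivalent: $\Phi$ has a finite-dimensional state; $\dim\Phi<\infty$; for some finite $r$, $\Phi(p)$ depends only on the cumulants of $p$ of order at most $r$.
\item[(b)] If $\dim\Phi\ge T$, there are gains $a_i>0$ and fixed backgrounds $y_i\in\cP$ with the following property. For every bounded random vector $\mathbf v\in\R^T$, there are a random $\theta\in\cP$, a point $\bx_0\in\R^T$ and $\varepsilon>0$ such that
\[
\big(\Phi((a_i\cdot\theta)*y_i)\big)_{i=1}^T=\bx_0+\varepsilon\mathbf v.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. In part (b), take $\mathbf v=\mathbf B\mathbf s$ with any invertible $\mathbf B$ and bounded, nondegenerate, independent $s_j$. Population ICA then finds $T$ exactly independent components, with the columns of $\mathbf B$ as spatial maps, although only one physical source varies. Under the assumption of part (a), this is possible for every $T$ unless the feature depends on finitely many cumulants.

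\section{Examples}\label{sec:examples}

Table~\ref{tab:features} collects the consequences for several standard features. Filters are assumed nonzero.

\begin{table}[h]
\centering\small
\caption{Classification of features. ``None'' means that Theorem~\ref{thm:failure} applies.}
\label{tab:features}
\begin{tabular}{lcll}
\toprule
Feature & $\dim\Phi$ & Linearizing scale & Mixing matrix\\
\midrule
Band power & $1$ & $\lambda=1$ & $\bA^{\circ2}$\\
Square root of band power & $1$ & $\lambda=2$ & $\bA^{\circ2}$\\
Log band power & $1$ & exponential & $\bA^{\circ2}$\\
Fourth cumulant & $1$ & identity & $\bA^{\circ4}$\\
Kurtosis, nonconstant power ratio & $2$ & none & \\
Mean absolute or envelope amplitude & $\infty$ & none & \\
Marginal differential entropy & $\infty$ & none & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Example 1: Normalized features}
Kurtosis and a nonconstant ratio of two band powers are unchanged by a change of units. Theorems~\ref{thm:main} and~\ref{thm:power} give $\dim\Phi\ge2$. Each is a function of two contrasts, which form a state, so Lemma~\ref{lem:cube} below gives $\dim\Phi=2$.

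\subsection{Example 2: Mean amplitude}
Let $\Phi(p)$ be $E_p|\alpha\cdot X|$ or $E_p\{(\alpha\cdot X)^2+(\alpha'\cdot X)^2\}^{1/2}$. Both are linear in $p$, hence analytic on segments. Take $X=SZ$, with $Z$ standard Gaussian and $S>0$ independent and finitely supported. The moments of $X$ involve only even moments of $S$, whereas $\Phi$ is proportional to $ES$. The functions $s,1,s^2,\ldots,s^{2r}$ are linearly independent on $(0,\infty)$, so two such laws of $S$ can share their first $r$ even moments and have different means. Theorem~\ref{thm:finite} gives $\dim\Phi=\infty$. Taking the square root before averaging thus gives infinite dimension, while taking it afterwards gives dimension one for a filter that removes the mean.

\subsection{Example 3: Entropy}
For $m=1$, the map $p\mapsto-\int p\log p$ is continuous on $\cP$ by dominated convergence. By \eqref{eq:bump} below, some non-Gaussian law in $\cP$ shares any prescribed finite number of cumulants with the standard Gaussian. The Gaussian uniquely maximizes entropy at a given mean and variance, so Theorem~\ref{thm:finite} again gives $\dim\Phi=\infty$.

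\section{Conclusion and Future directions}\label{sec:conclusion}

For continuous finite-window features in the long-epoch limit, an ICA model valid for all mixing matrices and all laws in $\cP$ forces the feature to be a function of one cumulant contrast. For positive homogeneous features, this gives a derivation of the Box--Cox model together with its exponent. For features outside the cumulant class, enlarging the family of monotone transformations cannot give a generally valid model.

The theorems do not exclude an exact or approximate model for a particular mixing matrix or a narrow family of sources. For centered Gaussian sources, mean absolute amplitude is a multiple of the square root of power. For bounded sources, peak-to-peak amplitude is additive; see \citet{mu} for other additive statistics on that class. Several questions remain open: quantitative bounds for nearly Gaussian sources and short epochs, features with unbounded memory, features of several channels such as coherence, and Theorem~\ref{thm:finite}(a) for $m\ge2$ without analyticity.

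\appendix
\section*{Supplemental Material}

\section{Preliminaries}\label{app:prelim}

\subsection{A covering lemma}
Lebesgue's covering theorem states that if a finite open cover of $[0,1]^q$ has no member meeting two opposite faces, then some point lies in $q+1$ members \citep{hw}. Part (a) below is a version of N\"obeling's projection theorem from dimension theory.

\begin{lemma}\label{lem:cube}
(a) Let $G:[0,1]^q\to\R^N$ be continuous, with $G(u)\ne G(u')$ whenever $u,u'$ lie on opposite faces. Then $N\ge q$, and some $q$ coordinates of $G$ have a joint range with nonempty interior.

(b) If a $q$-cube is resolved, then every state has dimension at least $q$, and some $q$ responses map the cube onto a set with nonempty interior in $\R^q$.
\end{lemma}

\begin{proof}
(a) If $N<q$, append zero coordinates; the second assertion then gives a contradiction. So assume $N\ge q$. By compactness, there is $\eta>0$ with $\|G(u)-G(u')\|_\infty>\eta$ for all $u,u'$ on opposite faces. Suppose that every projection of the range onto $q$ coordinates has empty interior. These projections are compact. By Baire's theorem, there is $v\in\R^N$ such that every point $x$ of the range has $x_i\in v_i+\eta\mathbb Z$ for at most $q-1$ indices $i$.

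Let $d_1(x)\le\cdots\le d_N(x)$ be the ordered distances of the $x_i$ from these grids, and put $d_0=0$. Since $d_q>0$ on the range, the open sets $O_j=\{d_j<d_{j+1}\}$, $0\le j<q$, cover it. On $O_j$ the following data are well defined and locally constant: the $j$ coordinates closest to their grids, their nearest grid points, and the open grid intervals containing the other coordinates. Hence $O_j$ is a disjoint union of open sets of sup-norm diameter at most $\eta$. Their preimages cover the cube with multiplicity at most $q$, and none meets opposite faces. This contradicts Lebesgue's theorem.

(b) By \eqref{eq:state} with $\bA=(a,1)$, laws with equal states have equal responses. So (a) applies to $G(u)=\psi(p_u)$. The set of pairs on opposite faces is compact, so finitely many responses separate all such pairs. Apply (a) to the vector of these responses.
\end{proof}

\subsection{Convergence and perturbation}
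Stationarity is preserved by mixtures, convolution, and applying one map to every coordinate. A product of $m$ identical factors is stationary. For stationary laws, write $\mu_n\Rightarrow\mu$ if $\mu_n\to\mu$ weakly and each absolute moment is bounded in $n$. This convergence follows from convergence in $\cP$, and it is preserved by convolution and by scaling with convergent gains. The derivatives of $\widehat\mu_n$ of each order are then uniformly bounded and converge locally uniformly. Consequently,
\begin{equation}\label{eq:conv}
\mu_n\Rightarrow\mu\ \text{ and }\ p_n\to p\text{ in }\cP\qquad\text{imply}\qquad \mu_n*p_n\to\mu*p\text{ in }\cP.
\end{equation}
Let $\mu^{[n]}$ be the image of $\mu$ when each coordinate is clipped to $[-n,n]$. If $\mu$ is stationary with all moments, then $\mu^{[n]}\Rightarrow\mu$.

Put $D=-\nabla$, so that $P(D)$ multiplies Fourier transforms by $P(i\xi)$. Let $b$ be a product of $m$ copies of a smooth, compactly supported probability density. For $p\in\cP$, $P\in H_k$ with $k\ge1$, and small $|\tau|$,
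\begin{equation}\label{eq:bump}
p_\tau=p+\tau P(D)b\in\cP,\qquad K_{p_\tau}=K_p+\tau P+(\text{terms of degree}>k).
\end{equation}
The second statement follows by expanding $\log\{1+\tau P(i\xi)\widehat b/\widehat p\}$.

\subsection{Band-limited laws}
We construct a dense class of laws from which any sufficiently faint source can be subtracted. The use of a slowly decaying density to absorb signed perturbations goes back to \citet{ruzsa} and is central in \citet{mattner99}.

Let $\omega(x)=\exp(\sum_j|x_j|^{1/2})$, so that $\omega(x+y)\le\omega(x)\omega(y)$. Call a stationary law $\mu$ \emph{light} if $\int\omega\,d\mu<\infty$. Let $X_R$ be the Banach space of continuous complex functions with
\[
\|f\|=\sup\omega|f|<\infty,\qquad \operatorname{supp}\widehat f\subset[-R,R]^m.
\]
Choose an even, nonnegative, compactly supported function $\chi$ of Gevrey order $3/2$ that equals one on $[-1,1]$. Its inverse Fourier transform $g$ satisfies $|g(x)|+|g'(x)|\le C\exp(-c|x|^{2/3})$ \citep[Chapter~1]{rodino}. With $g_R(x)=\prod_jRg(Rx_j)$, every $f\in X_R$ satisfies $f=g_R*f$ and $D_jf=(D_jg_R)*f$. Thus each $D_j$ is a bounded operator on $X_R$, and $X_R$ embeds continuously in Schwartz space. Translation by $y$ is the operator $e^{y\cdot D}$, whose norm is at most $\omega(y)$.

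Let $\cQ_R$ consist of the real stationary $p\in X_R$ with $\int p=1$ and $\inf\omega p>0$. Put $\cQ=\bigcup_R\cQ_R\subset\cP$. Convolution with a light law preserves $\cQ_R$, because
\begin{equation}\label{eq:weight}
\frac1{\omega(x)\omega(y)}\le\frac1{\omega(x-y)}\le\frac{\omega(y)}{\omega(x)}.
\end{equation}

Let $\zeta$ be the density proportional to $\prod_jg(x_j)^2$. Every dilate of $\zeta$ is light, and $\widehat\zeta$ is nonnegative with compact support. By \eqref{eq:weight}, the density $w_0$ proportional to $\zeta*(1/\omega)$ lies in $\cQ$. So does
\[
w_n=(1-1/n)\,(n^{-1}\cdot\zeta)+w_0/n,\qquad n\ge1,
\]
and $w_n\Rightarrow\delta_0$. For $p\in\cP$, the laws $p^{[j]}*w_n$ lie in $\cQ$. Letting $j\to\infty$ and then $n\to\infty$ in \eqref{eq:conv} shows that $\cQ$ is dense in $\cP$. From now on, $R$ is large enough that $w_0\in\cQ_R$.

\subsection{Operators and their symbols}
Let $\cA_R$ be the closure, in operator norm on $X_R$, of the operators $P(D)$ with $P$ a real stationary polynomial. It is a commutative real Banach algebra with unit $I$, and it preserves real stationary functions.

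For light $\mu$, the convolution operator $C_\mu=\int e^{y\cdot D}\mu(dy)$ belongs to $\cA_R$. For compact support, expand the exponential and note that $\int(y\cdot z)^k\mu(dy)\in H_k$. In general, use
$\|C_\mu-C_{\mu^{[n]}}\|\le2\int_{\|y\|_\infty>n}\omega\,d\mu\to0$.

If $\rho\in\cQ$ and $0\le a\le1/4$, then $\omega(ay)\rho(y)\le C\omega(y)^{-1/2}$. So $a\cdot\rho$ is light, and dominated convergence gives, on every $X_R$,
\begin{equation}\label{eq:faint}
\|C_{a\cdot\rho}-I\|\le\int\|e^{ay\cdot D}-I\|\,\rho(y)\,dy\longrightarrow0\qquad(a\downarrow0).
\end{equation}

For $B\in\cA_R$, let $\sigma(B)=\sum_{k\ge0}\sigma_k(B)$ be the Taylor series at zero of $\widehat{Bw_0}/\widehat w_0$, written in $z=i\xi$ and split by degree. Moments are continuous on $X_R$, so each $\sigma_k$ is continuous. Since $\sigma(P(D))=P$, density shows that $\sigma_k(B)\in H_k$, that $\sigma$ is an algebra homomorphism, and that $\int Bf=\sigma_0(B)\int f$. Also $\sigma(C_\mu)=\exp K_\mu$ for light $\mu$. We shall repeatedly use the following consequence of the definitions: for $p\in\cQ_R$ and $E\in\cA_R$ with $\sigma_0(E)=1$,
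\begin{equation}\label{eq:open}
\|E-I\|\,\|p\|<\inf\omega p\qquad\text{implies}\qquad Ep\in\cQ_R.
\end{equation}

\section{Directions that a feature cannot detect}\label{app:invisible}

Call $B\in\cA_R$ with $\sigma_0(B)=0$ \emph{invisible} if, for every $p\in\cQ_R$, the function $t\mapsto\Phi(e^{tB}p)$ is constant near zero. It is defined near zero by \eqref{eq:open}. By changing the base point, we see that it is then constant on every interval on which $e^{tB}p\in\cQ_R$.

\begin{lemma}\label{lem:subspace}
The invisible operators form a closed linear subspace of $\cA_R$.
\end{lemma}

\begin{proof}
Scalar multiples of invisible operators are invisible. Let $B,B'$ be invisible and $p\in\cQ_R$. By \eqref{eq:open}, $e^{sB}e^{tB'}p\in\cQ_R$ for $(s,t)$ in a square around zero. There $\Phi$ is constant in each variable, so $B+B'$ is invisible. If invisible $B_n$ converge to $B$, then \eqref{eq:open} gives one $t_0>0$ such that $e^{tB_n}p\in\cQ_R$ and $e^{tB}p\in\cQ_R$ for all $n$ and $|t|\le t_0$. Pass to the limit in $\Phi(e^{tB_n}p)=\Phi(p)$.
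\end{proof}

For $k\ge1$, let $V_k$ be the subspace of those $P\in H_k$ for which $P(D)$ is invisible for every $R$. Put
\[
c(\Phi)=\sum_{k\ge1}\dim(H_k/V_k).
\]
The next lemma is the main step.

\begin{lemma}\label{lem:rank}
$c(\Phi)\le\dim\Phi$.
\end{lemma}

\begin{proof}
Write $H_k=V_k\oplus U_k$, and take linearly independent $P^1,\ldots,P^q\in\bigoplus_kU_k$. For small $\delta>0$, \eqref{eq:open} shows that
\[
p_u=\exp\Big(\delta\sum_ju_jP^j(D)\Big)w_0,\qquad u\in[0,1]^q,
\]
is a $q$-cube in $\cQ$. It suffices to show that it is resolved.

Suppose that all responses agree at $p_u$ and $p_{u'}$, where $u\ne u'$. Put $\rho=p_u$ and $P=\delta\sum_j(u'_j-u_j)P^j\ne0$, so that $p_{u'}=e^{P(D)}\rho$. Let $P_k\in U_k$ be the nonzero homogeneous part of $P$ of lowest degree. We show that $P_k\in V_k$, which is a contradiction.

Fix $R$ and $p\in\cQ_R$. By \eqref{eq:faint}, $C_{a\cdot\rho}$ has an inverse in $\cA_R$ for small $a$, and this inverse tends to $I$. By \eqref{eq:open}, there are a neighborhood $\mathcal N$ of $p$ in $\cQ_R$ and $a_0>0$ such that $y=C_{a\cdot\rho}^{-1}p'\in\cQ_R$ for all $p'\in\mathcal N$ and $0<a\le a_0$. Taking Fourier transforms gives
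\[
(a\cdot p_u)*y=p',\qquad (a\cdot p_{u'})*y=e^{P(aD)}p'.
\]
The response with gain $a$ and background $y$ therefore yields
\begin{equation}\label{eq:exchange}
\Phi(e^{P(aD)}p')=\Phi(p'),\qquad p'\in\mathcal N,\quad 0<a\le a_0.
\end{equation}
The operators $B_a=a^{-k}P(aD)$ are bounded for $0<a\le a_0$ and converge in norm to $P_k(D)$ as $a\downarrow0$. Choose $t_0>0$ so small that, for $|t|\le t_0$, all the points $e^{tB_a}p$ and $e^{tP_k(D)}p$ lie in $\mathcal N$. Iterating \eqref{eq:exchange} gives $\Phi(e^{na^kB_a}p)=\Phi(p)$ for every integer $n$ with $|n|a^k\le t_0$. Given $|t|<t_0$, let $a\downarrow0$ with $na^k\to t$. By continuity, $\Phi(e^{tP_k(D)}p)=\Phi(p)$. Since $R$ and $p$ were arbitrary, $P_k\in V_k$.
\end{proof}

\begin{lemma}\label{lem:segment}
Suppose that $c(\Phi)<\infty$. Let $r$ be the largest $k$ with $V_k\ne H_k$, or zero if there is none.

(a) If $B\in\cA_R$ has $\sigma_0(B)=0$ and $\sigma_k(B)\in V_k$ for $1\le k\le r$, then $B$ is invisible.

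(b) Let $\mu_0,\mu_1$ be light laws with equal moments through order $r$, and put $\mu_t=(1-t)\mu_0+t\mu_1$. Suppose that, for each bounded $J\subset\R^m$, there are only finitely many $t\in[0,1]$ for which $\widehat\mu_t$ has a zero in $J$. Then $\Phi(\mu_0*w)=\Phi(\mu_1*w)$ for every $w\in\cQ$.
\end{lemma}

\begin{proof}
(a) Take stationary polynomials with $P^n(D)\to B$. By continuity of the $\sigma_k$, the constant term of $P^n$ and its components in $U_1,\ldots,U_r$ tend to zero. Removing them leaves polynomials in $\bigoplus_kV_k$ with the same operator limit. Apply Lemma~\ref{lem:subspace}.

(b) Let $w\in\cQ_R$, and consider the closed complex algebra generated by $I,D_1,\ldots,D_m$ on $X_R$. A character $\Lambda$ of this algebra has $\Lambda(D_j)=i\xi_j$ with $|\xi_j|\le\|D_j\|$. For all real $y$,
\[
|e^{iy\cdot\xi}|=|\Lambda(e^{y\cdot D})|\le\omega(y).
\]
Since $\omega$ grows subexponentially, $\xi$ is real. Thus $\xi$ lies in a fixed compact box $J$, and $\Lambda(C_\mu)=\widehat\mu(\xi)$ for light $\mu$.

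Fix $t$ such that $\widehat\mu_t$ has no zero in $J$. Put $\widetilde\mu_t=(-1)\cdot\mu_t$ and $S=I-C_{\mu_t}C_{\widetilde\mu_t}$. By Gelfand theory, the spectral radius of $S$ is at most $\max_J(1-|\widehat\mu_t|^2)<1$. Hence $C_{\mu_t}^{-1}=C_{\widetilde\mu_t}\sum_{n\ge0}S^n\in\cA_R$. For $s\in[0,1]$ near $t$, the logarithmic series defines
\[
B=\log\big(C_{\mu_s}C_{\mu_t}^{-1}\big)\in\cA_R,
\]
and $B\to0$ as $s\to t$. Its symbol $K_{\mu_s}-K_{\mu_t}$ vanishes through degree $r$, so $B$ is invisible by (a). Since $\mu_s*w=e^B(\mu_t*w)$, \eqref{eq:open} gives $\Phi(\mu_s*w)=\Phi(\mu_t*w)$ for $s$ near $t$. The continuous function $t\mapsto\Phi(\mu_t*w)$ is therefore locally constant off a finite set, and so it is constant.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:power}}\label{app:scalar}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:additive}, (c) implies \eqref{eq:pnl} and hence (a). Lemma~\ref{lem:cube} shows that (a) implies (b). Assume (b). By Lemma~\ref{lem:rank}, $c(\Phi)$ is zero or one.

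\emph{Case $c(\Phi)=0$.} Here $r=0$. If $\nu$ is light and $\operatorname{Re}\widehat\nu\ge0$, then $1-t+t\widehat\nu$ has no zeros for $t<1$. Lemma~\ref{lem:segment}(b), applied to $\delta_0$ and $\nu$, gives $\Phi(\nu*w)=\Phi(w)$ for all $w\in\cQ$.

Let $\mu$ be a compactly supported stationary law. For large $a$, the nonnegative function $\widehat{a\cdot\zeta}$ is supported where $\operatorname{Re}\widehat\mu>0$. Both $\nu=a\cdot\zeta$ and $\nu=(a\cdot\zeta)*\mu$ then qualify, so
\[
\Phi(\mu*w)=\Phi\big((a\cdot\zeta)*\mu*w\big)=\Phi(w).
\]
By \eqref{eq:conv} and the density of $\cQ$, $\Phi(p*p')=\Phi(p')$ for all $p,p'\in\cP$. Exchanging $p$ and $p'$ shows that $\Phi$ is constant, so (c) holds.

\emph{Case $c(\Phi)=1$.} There is a contrast $\ell$ of some order $k$ with $V_k=\ker\ell$ and $V_j=H_j$ for $j\ne k$. Choose $P\in H_k$ with $\ell(P)=1$. Since $P\notin V_k$, there are $R$ and $p_*\in\cQ_R$ such that $\varphi(\tau)=\Phi(e^{\tau P(D)}p_*)$ is constant on no neighborhood of zero. If $\sigma_0(B)=0$, then $B-\ell(\sigma_k(B))P(D)$ is invisible by Lemma~\ref{lem:segment}(a). Hence, for all such $B$ of sufficiently small norm,
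\begin{equation}\label{eq:local}
\Phi(e^Bp_*)=\varphi\big(\ell(\sigma_k(B))\big).
\end{equation}

Suppose that $p_0,p_1\in\cP$ satisfy $\ell(p_0)=\ell(p_1)$ but $\Phi(p_0)\ne\Phi(p_1)$. We construct a resolved $2$-cube. Fix $\rho\in\cQ$ with $\ell(\rho)\ne0$, which exists by \eqref{eq:bump} and density. We may assume that $p_0,p_1\in\cQ$. Indeed, approximate both laws from $\cQ$, and restore equality of the contrasts by convolving the appropriate one with $a\cdot\rho$. The required $a$ tends to zero with the approximation error.

For $0<\delta\le1$, define
\[
p_{s,t}=\big((1-t)^{1/k}\cdot p_0\big)*\big(t^{1/k}\cdot p_1\big)*\big((\delta s)^{1/k}\cdot\rho\big),\qquad (s,t)\in[0,1]^2.
\]
This is a $2$-cube by \eqref{eq:conv}, and $\ell(p_{s,t})=\ell(p_0)+\delta s\ell(\rho)$. As $\delta\to0$ and $n\to\infty$, \eqref{eq:conv} gives $\Phi(p_{s,j}*w_n)\to\Phi(p_j)$ uniformly in $s$, for $j=0,1$. Fix $\delta$ and $n$ so that the response with gain one and background $w_n$ separates the faces $t=0$ and $t=1$.

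By \eqref{eq:faint}, applied to each of the three factors, $C_{a\cdot p_{s,t}}\to I$ on $X_R$ uniformly in $(s,t)$ as $a\downarrow0$. Use the background $y_\tau=e^{\tau P(D)}p_*$, and apply \eqref{eq:local} to $B=\log C_{a\cdot p_{s,t}}+\tau P(D)$. There are $a_1,\tau_1>0$ such that
\[
\Phi\big((a\cdot p_{s,t})*y_\tau\big)=\varphi\big(\tau+a^k\ell(p_0)+a^k\delta s\ell(\rho)\big),\qquad 0<a<a_1,\quad|\tau|<\tau_1.
\]
The right side does not depend on $t$. Suppose that it took the same value at $s=0$ and $s=1$ for all these $a$ and $\tau$. Then $\varphi(v+e)=\varphi(v)$ for all $|v|<\tau_1/2$ and all sufficiently small $e$ with the sign of $\ell(\rho)$. This would make $\varphi$ constant near zero. Some response therefore separates the faces $s=0$ and $s=1$. The cube is resolved, contradicting (b).

Thus $\Phi=f\circ\ell$ for some $f$. By \eqref{eq:bump}, $f(\ell(p)+\tau)=\Phi(p+\tau P(D)b)$ for every $p\in\cP$ and small $|\tau|$, so $f$ is continuous.
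\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Suppose that $\Phi=f\circ\ell$ with $\ell$ of order $k$. The range $\ell(\cP)$ is an interval invariant under positive dilations, and on it $f(a^ku)=a^\beta f(u)$. If $\beta=0$, then $f$ is constant on each open half-line in the range. By continuity it is constant, which was excluded.

Now let $\beta\ne0$ and $\Phi>0$. Then $\ell$ cannot vanish on $\cP$, since that would force $f(0)=0$. Every contrast of order $k\ne2$ vanishes at the standard Gaussian, so $k=2$. After rescaling $\ell$ by a nonzero constant, $\ell>0$ and $\Phi=\ell^{\beta/2}$. By stationarity,
\[
\ell(p)=\sum_{j=0}^{m-1}c_j\operatorname{Cov}_p(X_1,X_{1+j}).
\]
Evaluate $\ell$ at the Gaussian law with covariances $\cos((i-j)\vartheta)+\varepsilon\mathbf 1_{i=j}$, and let $\varepsilon\downarrow0$. This gives $\sum_jc_j\cos(j\vartheta)\ge0$ for all $\vartheta$. By the Fej\'er--Riesz theorem, this cosine polynomial equals $|\sum_{t=1}^m\alpha_te^{it\vartheta}|^2$ for a real vector $\alpha$. Comparing coefficients gives $\ell(p)=\Var_p(\alpha\cdot X)$. The converse and the Box--Cox statement follow from \eqref{eq:pnl}.
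\end{proof}

\section{Proof of Theorem~\ref{thm:failure}}\label{app:failure}

Let $\mathcal T_L$ be the set of laws on $\{1,\ldots,L\}^2$ of the pairs $(c_1(b_1\cdot\mathbf u),c_2(b_2\cdot\mathbf u))$. Here $\mathbf u\in\R^T$ has independent components, $b_1,b_2\in\R^T$, and $c_1,c_2:\R\to\{1,\ldots,L\}$ are monotone. For two laws on this grid, define the overlap $\operatorname{ov}(\mathsf P,\mathsf Q)=\sum_e\min(\mathsf P_e,\mathsf Q_e)$. It is $1$-Lipschitz in each argument for total variation distance. The following lemma uses the standard method of counting sign patterns.

\begin{lemma}\label{lem:table}
For every $T$ and $\varepsilon\in(0,1)$, there are $L$ and a law $\mathsf P^*$ on $\{1,\ldots,L\}^2$ with $\operatorname{ov}(\mathsf P^*,\mathsf Q)\le\varepsilon$ for all $\mathsf Q\in\mathcal T_L$.
\end{lemma}

\begin{proof}
Put $\eta=\varepsilon/3$ and $N=\lceil2TL/\eta\rceil$. Represent the $u_j$ as quantile transforms of independent uniform variables $U_j$. Divide $(0,1)$ into $N$ equal intervals, and round the $U_j$ to midpoints one at a time. With the other variables fixed, each label is monotone in $U_j$, so it is nonconstant on at most $L-1$ intervals. The pair of labels therefore changes with probability at most $2TL/N\le\eta$.

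Changing the sign of $b_i$ if necessary, take $c_i$ nondecreasing. At the grid point $(n_1,\ldots,n_T)$, label $i$ is determined by the signs of the numbers $\sum_jz_{ij}(n_j)-t_{il}$, $1\le l<L$. Here $z_{ij}(n)$ is $b_{ij}$ times the $n$th rounded value of $u_j$, and the thresholds $t_{il}$ can be chosen to avoid ties. These are at most $2LN^T$ linear forms in at most $2TN+2L$ real parameters. An arrangement of $H$ hyperplanes in $\R^n$ has at most $(H+1)^n$ regions. Hence, for fixed $T$ and $\eta$, there are only $\exp\{O(L\log L)\}$ rounded laws.

Form a random set $S$ by keeping each cell independently with probability $\eta$. For a fixed law $\mathsf Q$, the sum $\sum_{e\in S}\min\{\mathsf Q_e,2/(\eta L^2)\}$ has mean at most $\eta$. The squared ranges of its terms add to at most $2/(\eta L^2)$. By Hoeffding's inequality, it exceeds $2\eta$ with probability at most $\exp(-\eta^3L^2)$. For large $L$, there is therefore a set $S$ with $|S|\ge\eta L^2/2$ for which the sum is at most $2\eta$ for every rounded law. Let $\mathsf P^*$ be uniform on $S$. Its overlap is at most $2\eta$ with every rounded law, and so at most $3\eta$ with every member of $\mathcal T_L$.
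\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Theorem~\ref{thm:main} gives $\dim\Phi\ge2$. By Lemma~\ref{lem:cube}, there are gains $a_1,a_2$ and backgrounds $y_1,y_2$ whose two responses have a joint range containing a square. Let $\bA_0$ have rows $a_1e_1+e_2$, $a_2e_1+e_3$, $e_1$, and $e_4,\ldots,e_T$. It is invertible. When $\theta_2=y_1$ and $\theta_3=y_2$, the pair $(x_1,x_2)$ consists of these two responses at $\theta_1$.

Given $\varepsilon$, take $L$ and $\mathsf P^*$ from Lemma~\ref{lem:table}. Divide the square into $L\times L$ cells, extending the outer cells to infinity. Let $\mathsf P(\bA,\pi)$ be the law of the cell containing $(x_1,x_2)$. For $\mathbf u=\mathbf W\mathbf h(\bx)$, the two cell labels are monotone functions of $(\mathbf W^{-1}\mathbf u)_1$ and $(\mathbf W^{-1}\mathbf u)_2$. Extend these functions monotonically to $\R$. Replacing the law of $\mathbf u$ by the product of its marginals then gives a label law in $\mathcal T_L$. By the data-processing inequality,
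\begin{equation}\label{eq:dpi}
g_*(\bA,\pi)\ge\inf_{\mathsf Q\in\mathcal T_L}D_{\mathrm{KL}}\big(\mathsf P(\bA,\pi)\,\|\,\mathsf Q\big).
\end{equation}

Choose a finitely supported $\pi_1^*$ under which the response pair lies at the cell centers with law $\mathsf P^*$. Let $\pi_2^*$ and $\pi_3^*$ be the point masses at $y_1$ and $y_2$. For any $\pi$ and $0<\delta\le1$, define $\pi^\delta$ by replacing $\pi_j$ with $(1-\delta)\pi_j+\delta\pi_j^*$ for $j\le3$. At $(\bA_0,\pi^\delta)$, the interior of each cell $e$ has probability at least $\delta^3\mathsf P^*_e$. By \eqref{eq:conv}, $\bx$ is continuous in $(\bA,\theta_1,\ldots,\theta_T)$. As $\cP$ is separable and metrizable, the law of $\bx$ is weakly continuous in $(\bA,\pi)$. The portmanteau theorem gives a neighborhood of $(\bA_0,\pi^\delta)$ on which
\begin{equation}\label{eq:minor}
\mathsf P\ge(1-\varepsilon)\delta^3\mathsf P^*\qquad\text{cell by cell}.
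\end{equation}

For (a), take $\varepsilon=\delta^3/4$. On this neighborhood, $\operatorname{ov}(\mathsf P^*,\mathsf P)\ge3\delta^3/4$, so $\mathsf P$ is at total variation distance at least $\delta^3/2$ from $\mathcal T_L$. Pinsker's inequality and \eqref{eq:dpi} give $g_*\ge\delta^6/2$. Each $\pi_j^\delta$ is within total variation distance $\delta$ of $\pi_j$, and $\pi$ and $\delta$ were arbitrary. This proves (a).

For (b), take $\delta=1$. By \eqref{eq:minor}, $\mathsf P$ is within $\varepsilon$ of $\mathsf P^*$, so $\operatorname{ov}(\mathsf P,\mathsf Q)\le2\varepsilon$ for all $\mathsf Q\in\mathcal T_L$. The Bretagnolle--Huber inequality $\operatorname{ov}(\mathsf P,\mathsf Q)\ge\frac12\exp\{-D_{\mathrm{KL}}(\mathsf P\|\mathsf Q)\}$ \citep[Lemma~2.6]{tsybakov} gives $g_*\ge\log\{1/(4\varepsilon)\}$. Choose $\varepsilon$ small.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

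\begin{proof}
(a) If $\Phi$ depends only on the cumulants through order $r$, these cumulants form a state. A finite-dimensional state gives $\dim\Phi<\infty$ by Lemma~\ref{lem:cube}. Suppose now that $\dim\Phi<\infty$. By Lemma~\ref{lem:rank}, Lemma~\ref{lem:segment} applies; let $r$ be as defined there. We first prove that
\begin{equation}\label{eq:compact}
\Phi(\mu_0*w)=\Phi(\mu_1*w),\qquad w\in\cQ,
\end{equation}
for compactly supported stationary laws $\mu_0\ne\mu_1$ with equal moments through order $r$.

\emph{The analytic case.} For $s<1/2$, every mixture of $(1-s)\delta_0+s\mu_0$ and $(1-s)\delta_0+s\mu_1$ has a Fourier transform of modulus at least $1-2s$. Lemma~\ref{lem:segment}(b) gives
\[
\Phi\big((1-s)w+s\,\mu_0*w\big)=\Phi\big((1-s)w+s\,\mu_1*w\big),\qquad 0<s<1/2.
\]
Analyticity extends this identity to $0<s<1$, and continuity gives \eqref{eq:compact}.

\emph{The case $m=1$.} The function $\Delta=\widehat\mu_1-\widehat\mu_0$ is real-analytic and not identically zero. Choose $v\in\{0,1\}$ with $\operatorname{Im}(e^{iv\xi}\overline{\Delta(\xi)})\not\equiv0$. This is possible: if $v=0$ fails, then $\Delta$ is real and $v=1$ works. Put
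\[
\mu_t^\varepsilon=\frac{(1-t)\mu_0+t\mu_1+\varepsilon\delta_v}{1+\varepsilon},\qquad E_\varepsilon(\xi)=\widehat\mu_0(\xi)+\varepsilon e^{iv\xi},
\]
so that $(1+\varepsilon)\widehat{\mu_t^\varepsilon}=E_\varepsilon+t\Delta$. For all but countably many $\varepsilon>0$, the function $E_\varepsilon$ is nonzero at every real zero of $\Delta$, and $\operatorname{Im}(E_\varepsilon\overline\Delta)\not\equiv0$. Fix such an $\varepsilon$. If $E_\varepsilon(\xi)+t\Delta(\xi)=0$, then $\Delta(\xi)\ne0$, so $\xi$ determines $t$. Also, $\xi$ is a zero of the real-analytic function $\operatorname{Im}(E_\varepsilon\overline\Delta)$, which has finitely many zeros in each bounded set. Lemma~\ref{lem:segment}(b) therefore applies to $\mu_0^\varepsilon$ and $\mu_1^\varepsilon$. Letting $\varepsilon\downarrow0$ gives \eqref{eq:compact}.

\emph{Removing compact support.} Let $M(\cdot)$ denote the vector of moments through order $r$, and let $p,p'\in\cP$ satisfy $M(p)=M(p')$. The differences $M(\nu)-M(\nu')$, over compactly supported stationary laws, span a finite-dimensional space. Choose a basis consisting of such differences. The vectors $M(p^{[n]})-M(p'^{[n]})$ lie in this space and tend to zero. Expanding them in the basis gives
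\[
M(p^{[n]})-M(p'^{[n]})=M(\eta_n')-M(\eta_n),
\]
where $\eta_n,\eta_n'$ are nonnegative combinations of finitely many fixed, compactly supported stationary laws, with a common total mass $\varepsilon_n\to0$. The laws
\[
\frac{p^{[n]}+\eta_n}{1+\varepsilon_n}\Rightarrow p,\qquad \frac{p'^{[n]}+\eta'_n}{1+\varepsilon_n}\Rightarrow p'
\]
have compact support and equal moments through order $r$. By \eqref{eq:compact} and \eqref{eq:conv}, $\Phi(p*w)=\Phi(p'*w)$ for all $w\in\cQ$. Taking $w=w_j$ and letting $j\to\infty$ gives $\Phi(p)=\Phi(p')$. Moments and cumulants through order $r$ determine each other, which proves (a).

(b) By Lemma~\ref{lem:cube}, there are a $T$-cube $(p_u)$ and $T$ responses whose vector $G(u)$ has a range containing a ball around some $\bx_0$. A continuous map on a compact cube has a Borel right inverse $J$ on its range; for example, take the lexicographically smallest preimage. Choose $\varepsilon>0$ so that $\bx_0+\varepsilon\mathbf v$ lies in the ball, and set $\theta=p_{J(\bx_0+\varepsilon\mathbf v)}$.
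\end{proof}

\end{document}
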